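# Two-dimensional fluid queues: temporary assistance versus strict priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fluid buffers share an output capacity $c$. Buffer 1 is fed by $N$ exponential ON-OFF sources of peak rate $R_1$. It is limited to a share $c_1$ while its level is below a threshold $x^*$, and takes the whole capacity above it. This policy never leaves Buffer 1 better off than strict priority would. We ask whether Buffer 2 gains anything in return, under the usual stability and nondegeneracy assumptions.

If $R_1>c$, we prove that the content of Buffer 2 is at most its content under strict priority in the increasing convex order, for every $N$, $c_1$ and $x^*$ and every independent input to Buffer 2. If the threshold has a sticky phase, that is, if $c_1<kR_1$ with $k=\lfloor c/R_1\rfloor$, the ordering can be reversed. When Buffer 2 has a Markov fluid input with peak rate below $c-kR_1$, every sufficiently small threshold makes *both* buffers stochastically larger than under strict priority. For ON-OFF inputs of any peak rate, the mean of Buffer 2 is larger for suitable switching rates and a suitable threshold. Thus temporary assistance is guaranteed not to increase the mean of Buffer 2 if and only if $R_1>c$.

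## 1 Introduction

Threshold rules are a convenient way to share a processor or a link between two streams, because only one workload has to be monitored. Aggarwal *et al.* [1] analyse a rule that switches the whole capacity from one fluid buffer to another. Mahabhashyam *et al.* [17] let the capacity be split below the threshold. Latouche, Nguyen and Palmowski [14] feed each buffer with $N$ ON-OFF sources, and obtain the distribution of Buffer 1 and exponential bounds for Buffer 2. They point out that with several sources some phases may be *sticky*: the level of Buffer 1 rests at a boundary until the phase changes.

Later work has concentrated on computing the law of Buffer 2. The model is a stochastic fluid-fluid process, for which Bean and O'Reilly [6] express the stationary distribution through operators. Bean *et al.* [5] approximate these operators by a discontinuous Galerkin method, with this model as their example. Bean, O'Reilly and Palmowski [7] obtain matrix formulas for a class in which the rates of the second fluid do not depend on the first level. Strict priority, which is the case $x^*=0$, is more tractable; see Elwalid and Mitra [9] and Liu and Gong [15].

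The reason for choosing $x^*>0$ is to protect Buffer 2, at some cost to Buffer 1. We ask whether Buffer 2 is in fact protected. The answer is not evident, since capacity withheld from Buffer 1 is only postponed. Buffer 2 may be empty when this capacity is offered, and congested when it is taken back.

The answer depends on whether one source can saturate the server. If $R_1>c$, the threshold cannot increase any expected increasing convex cost of Buffer 2, whatever its independent input (Theorem 1). This covers the whole single-source model in which each source exceeds the capacity. If the threshold has a sticky phase and Buffer 2 has a Markov fluid input of small enough peak rate, then a small threshold strictly increases *every* tail probability of Buffer 2 (Theorem 2). Theorem 3 extends this reversal, in the mean, to suitable ON-OFF inputs with any peak rate, and shows that the condition $R_1>c$ is exact.

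We know of no earlier ordering between these two policies. The convex comparisons of Bäuerle and Rolski [4] and Makowski [16] vary the exogenous input of one queue. The burst reduction results of Anantharam and Konstantopoulos [2] and the policy comparisons of Verloop *et al.* [19] are pathwise, whereas our inequalities for Buffer 2 hold in distribution. Jacobovic and Stiebel [11] ask a question in the same spirit about admission control, and also find that the expected ordering can fail.

Our proof of Theorem 1 borrows three ideas. The first step of Lemma 1 is a decomposition of the kind found by Fuhrmann and Cooper [10] and Kella and Whitt [12, 13]. Lemma 2 uses the ordering of potentials that underlies Rost's theorem [18]. We also smooth a maximum by the logarithm of a sum of exponentials, as in Chatterjee's proof of the Sudakov–Fernique inequality [8]. We prove what we need of each.

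Section 2 defines the two systems. Sections 3 and 4 treat the case $R_1>c$, first for Buffer 1 and then for Buffer 2. Section 5 treats sticky thresholds.

## 2 Reference model

Let $\{\varphi_1(t):t\in\mathbb R\}$ be the stationary Markov chain on $\mathcal S=\{0,\dots,N\}$ that jumps from $i$ to $i+1$ at rate $(N-i)\beta_1$, and from $i$ to $i-1$ at rate $i\alpha_1$. Its generator is $T_1$, and the cumulative input to Buffer 1 is $A_1(t)=R_1\int_0^t\varphi_1(u)\,du$. We put $c_2=c-c_1$ and assume throughout that

$$
0<c_1<c<NR_1,\qquad \frac{c_1}{R_1},\frac{c}{R_1}\notin\mathbb N,\qquad \delta:=c-\frac{NR_1\beta_1}{\alpha_1+\beta_1}>0. \tag{1}
$$

As in [14], the output rate of Buffer 1 at level $x$ and in phase $i$ is

$$
r(x,i)=\begin{cases}\min\{iR_1,c_1\}, & x=0,\\ c_1, & 0<x<x^*,\\ \max\{c_1,\min\{iR_1,c\}\}, & x=x^*,\\ c, & x>x^*.\end{cases}
$$

The level satisfies $\dot X=R_1\varphi_1-r(X,\varphi_1)$. Since $r$ is nondecreasing in $x$, two trajectories driven by the same phases remain ordered, and their distance does not increase. The capacity left to Buffer 2 is $\ell(t)=c-r(X(t),\varphi_1(t))$, and we write $L(t)=\int_0^t\ell(u)\,du$.

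A superscript $0$ denotes the *strict priority* system with the same inputs. Its output rate is $\min\{iR_1,c\}$ at level $0$ and $c$ at positive levels.

Let $\Delta=X-X^0$. If $\Delta<0$, then $X^0>0$ and $\dot\Delta\ge0$. If $\Delta>x^*$, then $X>x^*$ and $\dot\Delta\le0$. Starting both buffers empty at time $-n$ and taking the monotone limit as $n\to\infty$, we obtain stationary versions with

$$
0\le\Delta(t)\le x^*,\qquad L(t)-L(s)=L^0(t)-L^0(s)+\Delta(t)-\Delta(s). \tag{2}
$$

In particular $X\ge X^0$. Both $\ell(t)$ and $\ell^0(t)$ have mean $\delta$.

An *independent input* to Buffer 2 is a process $A_2$, independent of $\varphi_1$, with continuous nondecreasing paths and $A_2(0)=0$. The content of Buffer 2 is

$$
Y(t)=\sup_{s\le t}\{A_2(t)-A_2(s)-L(t)+L(s)\}, \tag{3}
$$

and $Y^0(t)$ is defined in the same way from $L^0$. We omit the time argument when it is $0$. By (2),

$$
Y^0(t)-\Delta(t)\le Y(t)\le Y^0(t)+x^*-\Delta(t). \tag{4}
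$$

A *Markov fluid input* has rate $b(\varphi_2(t))\ge0$, where $\varphi_2$ is a stationary irreducible finite Markov chain, possibly with a single state. It is *stable* if its mean rate lies in $(0,\delta)$. Then $X^0+Y^0$ is a standard stable fluid queue with input $A_1+A_2$ and capacity $c$, so all the levels have finite means. In [14], the input to Buffer 2 consists of $N$ ON-OFF sources with parameters $R_2,\alpha_2,\beta_2$, so that $b(j)=jR_2$.

## 3 Buffer 1 with saturating inputs

In this section and the next we assume that $R_1>c$. We compare the stationary law of Buffer 1 with its law as seen by a typical unit of spare capacity.

The priority buffer alternates between independent idle and busy periods. Idle periods are exponential with rate $\beta=N\beta_1$. Let $B$ be the length of a busy period, and set

$$
H(s)=\mathbb Ee^{-sB},\qquad \kappa(s)=\beta\,\frac{1-H(s)}{s}.
$$

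The buffer is idle with probability $\delta/c$. Its stationary residual busy time $\tau$ therefore satisfies

$$
\mathbb P(\tau\in dt)=\frac\delta c\{\varepsilon_0(dt)+\beta\,\mathbb P(B>t)\,dt\},\qquad \mathbb Ee^{-s\tau}=\frac\delta c(1+\kappa(s)), \tag{5}
$$

where $\varepsilon_x$ is the unit mass at $x$.

We regard measures on $\mathbb R\times\mathcal S$ as row vectors of measures on $\mathbb R$. A prime denotes the derivative in the level, in the sense of distributions, and $e_0,\dots,e_N$ are the unit row vectors. Let $C=\operatorname{diag}(iR_1-c)$.

Let $\pi$ be the stationary law of $(X,\varphi_1)$, let $q=\pi\{(0,0)\}$, and define the probability measure $\mu=(c-r)\pi/\delta$. The stationary equation is

$$
\pi'C-\pi T_1+\delta\mu'=0. \tag{6}
$$

The level moves at a nonzero speed in every state except $(0,0)$. Hence $\pi$ has a density apart from that atom, and

$$
\delta\mu=c_2\,\pi\,1_{\{x<x^*\}}+c_1q\,\varepsilon_0e_0 .
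$$

The *free process* is $(Z,\varphi_1)$, where $Z(t)=Z(0)+A_1(t)-ct$. Denote its semigroup by $P_t$ and its resolvent by $\mathcal R_s$, $s>0$. For a finite signed measure $\nu$, the measure $m=\nu\mathcal R_s$ solves

$$
m'C+m(sI-T_1)=\nu. \tag{7}
$$

It is the only finite signed solution, as one sees by taking Fourier transforms: for real $\xi$, the matrix $sI-T_1+\mathrm i\xi C$ is strictly diagonally dominant.

**Lemma 1.** *If $R_1>c$, then for almost every $t\ge0$ the measure*

$$
M_t=\pi P_t-\mathbb E[\mu P_{t-\tau};\,\tau\le t]
$$

*is nonnegative.*

*Proof.* Let $m_s=\int_0^\infty e^{-st}M_t\,dt$. Then $m_s=\nu_s\mathcal R_s$, where

$$
\nu_s=\pi-\frac\delta c(1+\kappa(s))\mu .
$$

We show that $s\mapsto m_s(g)$ is completely monotone for every bounded measurable $g\ge0$. By Bernstein's theorem and the uniqueness of Laplace transforms, $M_t(g)\ge0$ for almost every $t$. A countable dense family of compactly supported continuous $g\ge 0$ then gives the lemma. We treat three ranges of levels in turn.

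*Negative levels.* The free level decreases only in phase $0$. From $(x,i)$ with $x\ge0$, the time to hit $(0,0)$ therefore has a transform of the form $f(x,i)=h_ie^{-\zeta x}$, where $\zeta>0$, $h_0=1$ and $h_1=H(s)$.

The backward equation for $f$ is $(T_1-\zeta C)h=sh$. Its first row gives $c\zeta=s(1+\kappa(s))$. Taking the Laplace transform of (6) at $\zeta$ and multiplying by $h$, we obtain $s\,\pi(f)=\delta\zeta\,\mu(f)$. Thus $\nu_s(f)=0$. By the strong Markov property,

$$
m_s=\nu_s(f)\,\mathcal R_s((0,0),\cdot)=0\qquad\text{on }\{x<0\}.
$$

*Levels in $[0,x^*)$.* On $(0,x^*)$, the density of $\pi$ is

$$
\pi(0+)\exp\{xT_1(C+c_2I)^{-1}\}.
$$

Let $\bar\pi$ have the same atom as $\pi$ and this density on all of $(0,\infty)$. It grows at most exponentially, and we shall not need its sign beyond $x^*$. For the free process started at $(0,1)$, with $B$ its hitting time of $(0,0)$, put

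$$
U_t=\beta\,\mathbb P\big(B>t,\ (Z(t),\varphi_1(t))\in\cdot\,\big).
$$

Define

$$
\bar M_t=\frac1c\int_0^\infty \varepsilon_{c_2a}*\big\{c_2\beta\,\mathbb P(B>t+a)\,\bar\pi+c_1q\,U_{t+a}\big\}\,da, \tag{8}
$$

where the convolution acts on the level. This measure vanishes on $\{x<0\}$ and is nonnegative on $\{x<x^*\}$. We claim that $\bar m_s=\int_0^\infty e^{-st}\bar M_t\,dt$ agrees with $m_s$ on $\{x<x^*\}$.

Take $\lambda$ large, and set $z=c_2\lambda$ and $D=\lambda C-T_1$. Write

$$
\hat\pi=\int e^{-\lambda x}\bar\pi(dx),\qquad \hat U(s)=\int_0^\infty\!\!\int e^{-st-\lambda x}\,U_t(dx)\,dt .
$$

We have

$$
\begin{aligned}
\hat\pi\,(zI+D)&=-c_1q\lambda\,e_0,\\
\hat U(s)(sI+D)&=\beta\,(e_1-H(s)e_0),\\
e_0\,(zI+D)&=-c_1\lambda\,e_0-\beta\,(e_1-e_0).
\end{aligned} \tag{9}
$$

The first identity is (6) on $\{x<x^*\}$, continued to the whole line. The second follows from (7), since $\int_0^\infty e^{-st}U_t\,dt=\beta\{\varepsilon_0e_1-H(s)\varepsilon_0e_0\}\mathcal R_s$. The third is read off the first row of $D$. It follows that

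$$
c_2\kappa(z)\hat\pi+c_1q\,\hat U(z)=c_1(\hat\pi-qe_0). \tag{10}
$$

Indeed, multiplication by $zI+D$ turns both sides into $c_1q\beta(e_1-e_0)$, and $zI+D=\lambda(C+c_2I)-T_1$ is invertible for large $\lambda$.

By (8), the transform of $\bar m_s$ in the level is

$$
\hat m=\frac{c_2(\kappa(z)-\kappa(s))\,\hat\pi+c_1q\,(\hat U(z)-\hat U(s))}{c\,(s-z)} .
$$

We use (9), the identity $\beta(H(s)-H(z))=z\kappa(z)-s\kappa(s)$, and then (10), to find

$$
\begin{aligned}
c\,\hat m\,(sI+D)&=c_2\kappa(z)\hat\pi+c_1q\,\hat U(z)-\kappa(s)(c_2\hat\pi+c_1qe_0)\\
&=c\,\hat\pi-(1+\kappa(s))(c_2\hat\pi+c_1qe_0).
\end{aligned}
$$

So $\bar m_s$ solves (7) with a right-hand side equal to $\nu_s$ on $\{x<x^*\}$. On that half-line, $m_s-\bar m_s$ solves a homogeneous linear differential system with constant coefficients and invertible $C$. It vanishes for $x<0$, and hence for all $x<x^*$. This proves the claim, and complete monotonicity below $x^*$.

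*Levels in $[x^*,\infty)$.* By (7), $m_s$ has a continuous density $m_s(x,i)$ on $(0,\infty)$. Each function $s\mapsto m_s(x^*,i)$ is completely monotone, being a pointwise limit of averages over intervals below $x^*$.

The measure $m_s^+=m_s1_{\{x>x^*\}}$ solves (7) with right-hand side

$$
\nu_s^+=\pi1_{\{x>x^*\}}+\sum_{i=0}^N(iR_1-c)\,m_s(x^*,i)\,\varepsilon_{x^*}e_i .
$$

Let $\mathcal R_s^*$ be the resolvent of the free process killed on reaching $(x^*,0)$. Uniqueness in (7) and the strong Markov property give

$$
m_s^+=\nu_s^+\mathcal R_s^*+a_s\,\mathcal R_s((x^*,0),\cdot)
$$

for some scalar $a_s$. Only the last term can charge $\{x<x^*\}$, so $a_s=0$.

The only negative coefficient in $\nu_s^+$ is at $(x^*,0)$, and it contributes nothing because the process is killed there at once. Thus $m_s^+(g)$ is a sum of products of completely monotone functions, and is completely monotone. ∎

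Lemma 1 leads to a comparison of the capacity left to Buffer 2. Roughly, starting from $\pi$ provides more capacity than waiting for a time $\tau$ and then starting from $\mu$.

Fix $\theta>0$ and a continuous probability density $\omega$ on $\mathbb R$, supported in $[0,t^*]$. Put $w(t)=\int_t^\infty\omega(u)\,du$ and, for $t\ge0$,

$$
F_t=\int_0^\infty(e^{\theta L(u)}-1)\,\omega(t+u)\,du=\int_0^\infty w(t+u)\,de^{\theta L(u)}. \tag{11}
$$

We write $\mathbb E_\pi$ and $\mathbb E_\mu$ to indicate the initial law of $(X,\varphi_1)$, and take $\tau$ independent of this process.

**Lemma 2.** *If $R_1>c$, then for $p>0$ and $t\ge0$,*

$$
\mathbb E_\pi\frac1{p+F_t}\le\mathbb E_\mu\frac1{p+F_{t+\tau}} .
$$

*Proof.* For $(x,i)\in\mathbb R\times\mathcal S$, start $Z$ at $x$ and $X$ at $\max\{x,0\}$, in phase $i$, and set $L=X-Z\ge0$. For $x\ge0$ this agrees with the earlier definition of $L$. Using the first expression in (11), define

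$$
v(t,x,i)=\mathbb E_{(x,i)}\Big[\frac1p-\frac1{p+F_t}\Big].
$$

This function is bounded, is continuous in $(t,x)$, and vanishes for $t\ge t^*$.

At a time $\eta>0$, restart the buffer from $\max\{Z(\eta),0\}$, which is at most $X(\eta)$. The restarted level stays below $X$, so its excess over $Z$ stays below $L$. Since $F_t$ is increasing in $L$ and its integrand is nonnegative, the Markov property gives

$$
g_\eta(t,\cdot):=\eta^{-1}\{v(t,\cdot)-P_\eta v(t+\eta,\cdot)\}\ge0 .
$$

Put $\mathcal Gg(t,\cdot)=\int_0^\infty P_ug(t+u,\cdot)\,du$. By Lemma 1,

$$
\pi\big(\mathcal Gg_\eta(t,\cdot)\big)-\mathbb E\,\mu\big(\mathcal Gg_\eta(t+\tau,\cdot)\big)=\int_0^\infty M_u\big(g_\eta(t+u,\cdot)\big)\,du\ge0 .
$$

As $\eta\downarrow0$, the function $\mathcal Gg_\eta(t,\cdot)=\eta^{-1}\int_0^\eta P_uv(t+u,\cdot)\,du$ converges boundedly to $v(t,\cdot)$. Hence $\pi(v(t,\cdot))\ge\mathbb E\,\mu(v(t+\tau,\cdot))$, which is the assertion. ∎

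## 4 Comparison for Buffer 2

By (3), the content of Buffer 2 is a supremum of the process $L$ plus an independent function. We first compare smoothed versions of such suprema. The argument follows the priority system up to a moving time and the threshold system afterwards.

**Lemma 3.** *If $R_1>c$, then for $\theta$ and $\omega$ as above the stationary systems satisfy*

$$
\mathbb E\log\int e^{\theta L(t)}\omega(t)\,dt\ \le\ \mathbb E\log\int e^{\theta L^0(t)}\omega(t)\,dt. \tag{12}
$$

*Proof.* For $t\ge0$ and $p>0$, let

$$
V_\pi(t,p)=\mathbb E_\pi\log(p+F_t),\qquad V_\mu(t,p)=\mathbb E_\mu\log(p+F_t),
$$

$$
W(t,p)=\mathbb EV_\mu(t+\tau,p)-V_\pi(t,p).
$$

By the second expression in (11), these functions are continuously differentiable, with bounded derivatives when $p$ is bounded away from $0$. The left side of (12) is $V_\pi(0,1)$. Also $W(t^*,\cdot)=0$, and Lemma 2 says that

$$
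\partial_pW\ge0. \tag{13}
$$

In the stationary threshold system, put $\Gamma(t)=e^{-\theta L(t)}\int_t^\infty w(u)\,de^{\theta L(u)}$. The pair $(\ell(t),\Gamma(t))$ has the law of $(\ell(0),F_t)$, and $\dot\Gamma=-\theta\ell\,(\Gamma+w)$. Since $\ell\pi=\delta\mu$,

$$
\partial_tV_\pi(t,p)=-\theta\delta\,\mathbb E_\mu\frac{F_t+w(t)}{p+F_t}=-\theta\delta\{1+(w(t)-p)\,\partial_pV_\mu(t,p)\}. \tag{14}
$$

In the stationary priority system, let $\tau(t)$ be the residual busy time at $t$. For $0\le t\le t^*$, put

$$
Q(t)=e^{-\theta L^0(t)}\Big\{1+\int_0^tw(u)\,de^{\theta L^0(u)}\Big\},\qquad \Xi(t)=\theta L^0(t)+V_\mu(t+\tau(t),Q(t)).
$$

Then $e^{-\theta ct^*}\le Q\le1$ and $\dot Q=\theta\ell^0(w-Q)$. The right side of (12) is $\mathbb E\,\Xi(t^*)$, while

$$
\mathbb E\,\Xi(0)=V_\pi(0,1)+W(0,1). \tag{15}
$$

The process $\Xi$ is constant during busy periods. During idle periods its derivative is

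$$
\theta c\{1+(w-Q)\,\partial_pV_\mu\}+\partial_tV_\mu,
$$

evaluated at $(t,Q(t))$. While the buffer is idle, a busy period starts at rate $\beta$. Its length $B$ is independent of the past, and $\Xi$ jumps by $V_\mu(t+B,Q(t))-V_\mu(t,Q(t))$. By (5),

$$
\frac\delta c\Big\{\partial_tV_\mu(t,p)+\beta\,\mathbb E[V_\mu(t+B,p)-V_\mu(t,p)]\Big\}=\mathbb E\,\partial_tV_\mu(t+\tau,p).
$$

The idle probability is $\delta/c$, so the compensation formula and (14) give

$$
\mathbb E\,\Xi(t^*)-\mathbb E\,\Xi(0)=\int_0^{t^*}\mathbb E\big[\partial_tW(t,Q(t))\mid X^0(t)=0\big]\,dt. \tag{16}
$$

Because $w=1$ on $(-\infty,0]$ and $L^0(u)\to-\infty$ as $u\to-\infty$, we may write $Q(t)=e^{-\theta L^0(t)}\int_{-\infty}^tw(u)\,de^{\theta L^0(u)}$. By stationarity, the law of $Q(t)$ given $X^0(t)=0$ is that of

$$
\tilde Q(t)=\int_{-\infty}^0w(t+u)\,de^{\theta L^0(u)}
$$

given $X^0(0)=0$. The paths of $\tilde Q$ are continuously differentiable and nonincreasing, with $\tilde Q(0)=1$. The chain rule and (13) yield

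$$
\int_0^{t^*}\partial_tW(t,\tilde Q(t))\,dt=-W(0,1)-\int_0^{t^*}\partial_pW(t,\tilde Q(t))\,d\tilde Q(t)\ \ge\ -W(0,1).
$$

Together with (15) and (16), this gives $\mathbb E\,\Xi(t^*)\ge V_\pi(0,1)$. ∎

Removing the smoothing gives the first main result.

**Theorem 1.** *Assume (1) and $R_1>c$. For every $x^*>0$ and every independent input $A_2$,*

$$
\mathbb E(Y-y)^+\le\mathbb E(Y^0-y)^+\qquad\text{for all }y\ge0 .
$$

*That is, $Y$ is at most $Y^0$ in the increasing convex order.*

*Proof.* Let $t_1,\dots,t_n>0$ and $a_1,\dots,a_n\in\mathbb R$. In (12), let $\omega$ converge weakly, with supports in a fixed interval, to the probability measure proportional to $\sum_ie^{\theta a_i}\varepsilon_{t_i}$. Cancel the normalizing constant, divide by $\theta$, and let $\theta\to\infty$. Bounded convergence gives

$$
\mathbb E\max_i\{L(t_i)+a_i\}\le\mathbb E\max_i\{L^0(t_i)+a_i\}. \tag{17}
$$

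Shifting all the times by $t$ adds $\delta t$ to both sides. Hence (17) holds for arbitrary real $t_i$.

By (3), $\max\{Y,y\}$ is the supremum of $L(0)+y$ and of the numbers $L(s)-A_2(s)$ for rational $s\le0$. Condition on $A_2$, apply (17) to increasing finite sets of times, and use monotone convergence. We obtain $\mathbb E\max\{Y,y\}\le\mathbb E\max\{Y^0,y\}$. ∎

Thus all moments of order at least one, and all exponential moments, are bounded by their priority values, uniformly in $c_1$ and $x^*$. For a stable Markov fluid input, Theorem 1 and (4) give

$$
\mathbb EY^0-(\mathbb EX-\mathbb EX^0)\le\mathbb EY\le\mathbb EY^0 .
$$

These bounds involve only single-buffer models. Both $X^0$ and $X^0+Y^0$ are standard fluid queues of the kind studied in [3], and the law of $X$ is derived in [14].

## 5 Sticky threshold, with several inputs

Let $k=\lfloor c/R_1\rfloor$. We now assume that Buffer 2 has a stable Markov fluid input, and that

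$$
c_1<kR_1,\qquad b_{\max}:=\max_jb(j)<c-kR_1. \tag{18}
$$

The first inequality says that phase $k$ is sticky at $x^*$. It forces $R_1<c$ and $N\ge2$. The second departs from the assumption $NR_2>c$ made in [14]; Theorem 3 covers that case as well.

The mechanism of the reversal is as follows. Buffer 1 passes through phase $k$ before it overloads the server. If $x^*$ is small, it fills up to the threshold during that phase, and the capacity it gives up is wasted if Buffer 2 is empty. After the overload, Buffer 1 takes this capacity back, possibly while Buffer 2 is still draining. We must show that this effect dominates at all levels simultaneously.

Call a busy period of $X^0+Y^0$ a *cycle*. By (18), a cycle can start only at a jump of $\varphi_1$ from $k$ to $k+1$. Let $\mathbb P_j$ be the law of the priority system from such a start when $\varphi_2=j$, and put

$$
p_j(y)=\mathbb P_j(Y^0\text{ exceeds }y\text{ during the cycle})>0 .
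$$

The next two lemmas concern only the priority system, so their constants do not depend on $x^*$.

**Lemma 4.** *Under (18), there is $K<\infty$ such that, for all $j$, $y\ge0$ and $x>0$, the $\mathbb P_j$-expected time in the cycle with $y<Y^0\le y+x$ is at most $Kx\,p_j(y)$.*

*Proof.* When $Y^0$ crosses a level $u>y$ downwards, we have $X^0=0$ and $\varphi_1\le k$. The net input $A_1(t)+A_2(t)-ct$ then has negative slope. Its drift is negative and there are finitely many phases, so with probability at least some $\gamma_0>0$ it never returns to its current value. In that event $Y^0$ does not return to $u$ during the cycle. The expected number of crossings of $u$, in either direction, is thus at most $2p_j(y)/\gamma_0$.

The nonzero speeds of $Y^0$ are bounded below by some $b_0>0$. Integrating over $u$, we find that the expected time spent moving in $(y,y+x]$ is at most $2x\,p_j(y)/(b_0\gamma_0)$.

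At a positive level, $Y^0$ rests only when $X^0>0$ and $b(\varphi_2)=0$. Each rest in $(y,y+x]$ begins with a phase jump made while moving in that interval, and such jumps occur at a bounded rate. A rest ends no later than the next visit of $\varphi_2$ to $\{b>0\}$, so its conditional mean length is bounded. The expected resting time is therefore at most a constant times the expected moving time. ∎

Let $\mathcal E_y$ be the event that the cycle, including its endpoint, contains a time $t_1$ such that

$$
Y^0(t_1)=y,\qquad X^0=0\ \text{ and }\ \varphi_1=0\ \text{ throughout }[t_1-1/c,\ t_1+1/c].
$$

**Lemma 5.** *Under (18), there is $\gamma>0$ such that $\mathbb P_j(\mathcal E_y)\ge\gamma\,p_j(y)$ for all $j$ and $y\ge0$.*

*Proof.* If $y\le1$, let $\sigma=0$. If $y>1$, let $\sigma$ be the first time in the cycle at which $Y^0$ returns to $y$ after exceeding it. In both cases $\sigma$ is a stopping time that exists with probability at least $p_j(y)$, and $X^0(\sigma)=0$.

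Consider the following behaviour of the phases after $\sigma$.

1. During a time $1/c$, the phase $\varphi_1$ moves to $N$ by upward jumps only, and $\varphi_2$ moves to a state of rate $b_{\max}$.
2. Both phases stay fixed for a time $3/b_{\max}$.
3. During a further time $1/c$, the phase $\varphi_1$ moves to $0$.
4. The phase $\varphi_1$ stays at $0$ for a fixed time $t_2$.

After step 1 the cycle is still running and $Y^0\ge y-1$. After step 2 we have $Y^0\ge y+2$. After step 3 we have $Y^0\ge y+1$, and both $X^0$ and $Y^0-y$ are bounded by constants independent of $y$.

In step 4, $X^0$ empties first. Then $Y^0$ decreases at a speed between $c-b_{\max}$ and $c$, so it needs at least a time $1/c$ to reach $y$. Hence $\mathcal E_y$ occurs if $t_2$ is a large enough constant, independent of $y$.

The prescribed behaviour has positive probability from each of the finitely many pairs of phases. The strong Markov property at $\sigma$ completes the proof. ∎

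These estimates give the second main result.

**Theorem 2.** *Assume (1), and let Buffer 2 have a stable Markov fluid input such that (18) holds. There is $x_0>0$ such that, whenever $0<x^*<x_0$,*

$$
\mathbb P(Y>y)>\mathbb P(Y^0>y)\qquad\text{for all }y\ge0. \tag{19}
$$

*Since $X\ge X^0$, both buffers are then stochastically larger than under strict priority. Moreover,*

$$
\lim_{x^*\downarrow0}\frac{\mathbb EY-\mathbb EY^0}{x^*}=\mathbb P(X^0=0,\ Y^0>0,\ R_1\varphi_1<c_1)>0. \tag{20}
$$

*Proof.* Put $t_0=x^*/(kR_1-c_1)$. Call a cycle starting at $s$ *good* if $\varphi_1=k$ throughout $(s-t_0,s)$, and *bad* otherwise. In phase $k$, the level $X$ rises at rate $kR_1-c_1$ below $x^*$ and cannot cross $x^*$ downwards. A good cycle therefore has $\Delta(s)=x^*$.

Let $n_j>0$ be the stationary rate of cycles that start with $\varphi_2=j$. It does not depend on $x^*$. A bad start requires two jumps of $\varphi_1$ within a time $t_0$, so bad cycles occur at rate at most $K'x^*$ for a constant $K'$. Whether a cycle is good is determined by the past, so both kinds evolve according to $\mathbb P_j$.

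The priority system wastes no capacity during a cycle. For $t$ in a cycle starting at $s$, we thus have $Y^0(t)=A_2(t)-A_2(s)-L^0(t)+L^0(s)$. By (2) and (3),

$$
Y(t)\ge Y^0(t)+\Delta(s)-\Delta(t).
$$

Together with (4), this gives

$$
Y(t)=Y^0(t)+x^*-\Delta(t)\qquad\text{throughout a good cycle.} \tag{21}
$$

The event $\{Y\le y<Y^0\}$ can therefore occur only in a bad cycle, and by (4) only when $Y^0\le y+x^*$. Campbell's formula and Lemma 4 give

$$
\mathbb P(Y\le y<Y^0)\le KK'(x^*)^2\sum_jp_j(y). \tag{22}
$$

Now let $x^*\le c_1/c$, and consider a good cycle in which $\mathcal E_y$ occurs. At time $t_1-1/c$ we have $X\le x^*$, and $X$ then drains at rate $c_1$. Hence $\Delta(t_1)=0$, and (21) gives $Y(t_1)=y+x^*$.

Since $Y$ decreases at rate at most $c$, we have $Y^0\le y<Y$ on $[t_1,t_1+x^*/c)$. These intervals are disjoint for different cycles, because no cycle starts while $\varphi_1=0$. By Lemma 5,

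$$
\mathbb P(Y^0\le y<Y)\ge\frac{\gamma x^*}{c}\sum_j(n_j-K'x^*)\,p_j(y). \tag{23}
$$

Subtracting (22) from (23), we obtain

$$
\mathbb P(Y>y)-\mathbb P(Y^0>y)\ge x^*\sum_jp_j(y)\Big\{\frac\gamma c(n_j-K'x^*)-KK'x^*\Big\}.
$$

The terms in braces do not depend on $y$ and are positive for small $x^*$. This proves (19).

For (20), fix a realization of the inputs outside a null set, and take $x^*$ sufficiently small. If $X^0=0$, the state $(X^0,\varphi_1)$ has been constant for a positive time before time $0$. Then $\Delta=0$ if $R_1\varphi_1<c_1$, and $\Delta=x^*$ otherwise. If $X^0>0$, the current busy period of $X^0$ was preceded by a sojourn in phase $k$, so $\Delta=x^*$ throughout it.

If time $0$ lies in a cycle, that cycle is good for small $x^*$, and (21) applies. Otherwise $X^0=Y^0=0$ on an interval ending at time $0$. On that interval $Y\le x^*$ and $\ell\ge c-kR_1>b_{\max}$, so $Y(0)=0$ for small $x^*$.

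Therefore $(Y-Y^0)/x^*$ converges almost surely to the indicator of the event in (20). It is bounded by $1$ in absolute value, by (4), so the expectations converge. The limit is positive by Lemma 5. ∎

Rapidly switching ON-OFF sources behave like a constant input, whatever their peak rate. This carries the reversal in the mean over to the setting of [14].

**Theorem 3.** *Fix $N,R_1,\alpha_1,\beta_1,c$ as in (1), and fix any $R_2>0$. The following are equivalent, where $c_1$ ranges over the values allowed by (1).*

1. *$R_1>c$.*
2. *For all $c_1$, all $x^*>0$ and all independent inputs, $Y$ is at most $Y^0$ in the increasing convex order.*
3. *For all $c_1$, all $x^*>0$ and all stable inputs made of $N$ exponential ON-OFF sources of peak rate $R_2$, we have $\mathbb EY\le\mathbb EY^0$.*

*More precisely, for each allowed $c_1<kR_1$ there are $x^*,\alpha_2,\beta_2$ for which the system is stable and $\mathbb EY>\mathbb EY^0$.*

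*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. If $R_1<c$, there are allowed values $c_1<kR_1$, so it remains to prove the last assertion.

Write $Y_b$ and $Y_b^0$ for the contents under a constant input rate $b$. Choose

$$
0<b<\min\{\delta,\ c-kR_1,\ NR_2\}.
$$

By Theorem 2, we can fix $x^*$ with $\mathbb EY_b>\mathbb EY_b^0$. The function $b\mapsto\mathbb EY_b^0$ is finite and convex on $(0,\delta)$, hence continuous. So there is $b'\in(b,\delta)$ with $\mathbb EY_b>\mathbb EY_{b'}^0$.

Take $\beta_2=nb$ and $\alpha_2=n(NR_2-b)$, which give the mean input rate $b$. Jensen's inequality, applied in (3) conditionally on $\varphi_1$, gives $\mathbb EY\ge\mathbb EY_b$. On the other hand,

$$
Y^0\le Y_{b'}^0+J_n,\qquad J_n=\sup_{s\le0}\{b's-A_2(s)\}.
$$

By time scaling, $J_n$ has the law of $J_1/n$. The variable $J_1$ is the content of a stable Markov fluid queue and has a finite mean. Hence $\mathbb EY^0<\mathbb EY$ for large $n$. ∎

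Two questions remain open. Our results do not decide the comparison for an individual split with $R_1<c$ and $kR_1<c_1<c$, where the threshold has no sticky phase. Also, Theorem 1 compares each threshold with strict priority, and does not show that Buffer 2 improves monotonically as $x^*$ grows.
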